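# Order-Restricted Inference With Thermal Walls: Sampling Truncated Gaussians From a Cold Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian isotonic regression and in Thurstone's ranking model, the posterior is a Gaussian restricted to the vectors that increase along a directed acyclic graph. Near-quadratic samplers were known only when all coordinates have the same mean. We give a sampler for arbitrary means. It follows Hamiltonian dynamics and redraws the normal component of the velocity whenever it hits a constraint. On every convex polyhedron, one round contracts relative entropy by the factor $2/3$, and the expected number of collisions can be bounded without a warm start. Given the Hasse diagram of any partial order on $n$ elements and data generated by the model, a posterior sample costs $\tilde O(n^2)$ operations, which is optimal in the worst case up to logarithms. The same rate holds for Gaussian process models with bounded prior variances and $O(n)$ noisy comparisons, once the prior covariance has been factorised.

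**Keywords:** MCMC; Isotonic Regression; Preference Learning; Truncated Gaussians.

## 1 Introduction

Prior knowledge often takes the form of an order: risk increases with dose and with age, or one alternative is known to be preferred to another. A directed acyclic graph (DAG) $G$ on $n$ vertices records such knowledge through the cone
$$K_G=\{x\in\mathbb R^n: x_i\le x_j \text{ for every edge } i\to j\}.$$
In isotonic regression (Robertson et al., 1988) one observes $y\sim N(\theta,I)$ with $\theta\in K_G$. Under a flat prior on the cone, the posterior is $N(y,I)$ conditioned on $K_G$. The same distribution arises in the ranking model of Thurstone (1927). There the items have latent utilities $\theta\sim N(y,I)$, and $G$ lists the outcomes of the comparisons made so far.

The standard tools for these posteriors are the Gibbs sampler (Gelfand et al., 1992) and Hamiltonian Monte Carlo (HMC) with elastic reflections at the constraints (Pakman and Paninski, 2014). The Gibbs sampler moves diffusively, as each coordinate is hemmed in by its neighbours. HMC carries momentum through the constraints, but it pays for every reflection. A trajectory far from equilibrium may graze the constraints very often, which makes this cost hard to bound.

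If $y$ is constant, the problem reduces to drawing a uniform linear extension of $G$, and Wang (2026) recently did this in near-quadratic time. The reduction needs the unconstrained coordinates to be exchangeable, so it does not apply to regression data or unequal prior ratings. To our knowledge it has been open whether the posterior can be sampled at the same rate in these cases.

In this work we show that it can. We change the reflection rule of HMC so that the particle keeps its tangential velocity and leaves the wall with a fresh random normal speed. Each collision then transfers at least a constant amount of momentum on average. The total transfer is bounded by an identity that holds along every trajectory, so the number of collisions is bounded too. One might expect this much randomisation to make the motion diffusive again. Convexity prevents it, because the walls only push inwards. Our contributions are as follows.

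1. We present a sampler for a Gaussian truncated to any convex polyhedron, with a contraction factor of $2/3$ per round and a collision bound from a cold start. For example, if the polyhedron contains the unit ball around the mean, then $O(n\log(n/\varepsilon))$ expected collisions give a sample with total variation error $\varepsilon$.

2. We implement the sampler for order constraints. On any Hasse diagram it needs $\tilde O(n^2+n^{3/2}\rho)$ operations, where $\rho$ is the Euclidean distance from $y$ to any given point of $K_G$. For data from either model above, this is $\tilde O(n^2)$ with high probability.

3. We obtain a near-quadratic sampler for correlated utilities and noisy comparisons, and an estimator of the marginal likelihood for all these models.

Here $\tilde O$ hides logarithmic factors. As a first illustration, let $G$ be a path and $y=0$. The random-scan Gibbs sampler then needs order $n^3\log n$ coordinate updates (Randall and Winkler, 2005). Our sampler needs $\tilde O(n^2)$ operations, also for noisy observations of any increasing sequence. As a second illustration, take monotone regression on a $d$-dimensional grid of $n$ design points, with $d$ fixed. Our bound adapts to the graph and becomes $\tilde O(n^{1+1/d})$.

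## 2 Related work

Truncated Gaussians are a recognised bottleneck in Bayesian computation (Botev, 2017; Durante, 2019). The general cold-start guarantees come from annealed geometric random walks. For a standard Gaussian on a convex body containing the unit ball, Cousins and Vempala (2018) use $\tilde O(n^3)$ membership tests and Kook and Vempala (2025) use $\tilde O(n^{5/2})$. These methods need only a membership oracle, whereas we use the inequalities themselves. Given the inequalities, one collision costs about as much as one membership test.

For reflective HMC, Chalkis et al. (2023) prove a warm-start bound in which the number of reflections enters as a parameter. Eberle and Lörler (2024) obtain accelerated $L^2$ relaxation for Hamiltonian dynamics in convex domains.

On $\mathbb R^n$, accelerated decay of relative entropy was shown by Lu (2026) for Langevin dynamics, and by Monmarché and Wang (2026) and Mitra et al. (2026) for randomised HMC. The mechanism of our Theorem 4 comes from this line of work: differentiate a transport cost twice in time and apply the Monge–Ampère equation. We give a version that allows hard walls and random impulses, and needs no regularity of the evolving density.

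For linear extensions, Wang (2026) improved the $O(n^3\log n)$ bound of Bubley and Dyer (1999) to $O(n^2\log n)$ after preprocessing. That proof, like ours, uses the fact that a transport map takes its values in the constraint set. We do not improve its worst-case bound for constant $y$.

Thermal walls are a standard device in molecular simulation (Tehver et al., 1998). Michel et al. (2020) redraw the velocity component along the gradient at the events of a piecewise deterministic sampler, and stochastic billiards redraw the whole direction (Dieker and Vempala, 2015). It is also known for hard spheres that momentum transfer is easier to bound than the number of collisions (Serre, 2021). We use thermal walls to pass from the first quantity to the second, and prove that the contraction factor is unaffected.

## 3 Preliminaries

**Truncated Gaussians.** Let
$$K=\{x\in\mathbb R^n:\langle a_k,x\rangle\ge b_k,\ k=1,\dots,m\},\qquad |a_k|=1,$$
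have non-empty interior. The hyperplanes $\langle a_k,x\rangle=b_k$ are assumed distinct and are called *walls*. The target $\mu$ is $N(y,I)$ conditioned on $K$, and $\bar\mu=\mu\otimes N(0,I)$.

The sampler receives an interior point $c$ of $K$ and an accuracy $\varepsilon\in(0,1/2)$. Let $s_k=\langle a_k,c\rangle-b_k$ be the distance from $c$ to wall $k$, and put
$$r=\min(1,s_1,\dots,s_m),\qquad g=|c-y|^2-\min_{x\in K}|x-y|^2,$$
$$B=n+g,\qquad \ell=\log\frac{2(n+|c-y|^2)}{r\varepsilon}.$$
In proofs about general $K$ we translate so that $y=0$. Then $\mu$ has density $e^{-|x|^2/2}/Z$ on $K$.

**Entropy.** We write $\mathrm{KL}$ for relative entropy and $h$ for differential entropy, and identify random vectors with their laws. For $y=0$ and $U\in K$,
$$\mathrm{KL}(U\,\|\,\mu)=\tfrac12\mathrm E|U|^2-h(U)+\log Z.\tag{1}$$
We use convexity, lower semicontinuity, the data processing inequality and Pinsker's inequality for $\mathrm{KL}$.

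**Transport and convexity.** We need three standard facts.

* **(F1)** Let $\lambda$ be a standard Gaussian conditioned on a convex set with non-empty interior. Any law $\nu$ has a coupling $(U,U')$ with $\lambda$ such that $\mathrm E|U-U'|^2\le 2\,\mathrm{KL}(\nu\|\lambda)$ (Talagrand, 1996; Bobkov and Ledoux, 2000).

* **(F2)** The distributional Hessian of a finite convex function $\psi$ is a measure with positive semidefinite values. Its absolutely continuous part is the almost everywhere defined Hessian $\nabla^2\psi$ (Evans and Gariepy, 1992, Chapter 6). If finite convex $\psi_j$ converge pointwise to $\psi$ and $x_j\to x$, then $\nabla\psi_j(x_j)\to\nabla\psi(x)$ whenever these gradients exist (Rockafellar, 1970, Theorem 24.5).

* **(F3)** Let $U$ and $Y$ have densities $p_U,p_Y$ and finite second moments. There is a convex $\psi$ such that $\nabla\psi(U)$ has the law of $Y$, and this coupling maximises $\mathrm E\langle U,Y\rangle$. Every convex $\psi$ for which $\nabla\psi(U)$ has the law of $Y$ satisfies $p_U(U)=p_Y(\nabla\psi(U))\det\nabla^2\psi(U)$ almost surely. These are the theorems of Brenier and McCann; see Villani (2003, Theorems 2.12 and 4.8).

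**Model of computation.** Arithmetic on real numbers, elementary functions, and uniform or Gaussian draws have unit cost.

## 4 Hamiltonian dynamics with thermal walls

The state consists of a position $X_t\in K$ and a velocity $V_t\in\mathbb R^n$. In the interior of $K$ it follows
$$\dot X=V,\qquad \dot V=-(X-y).$$
When the position reaches wall $k$, the component $\langle a_k,V\rangle$ is replaced by an independent Rayleigh variable $R$, with density $ue^{-u^2/2}$ on $(0,\infty)$ and mean $\sqrt{\pi/2}$. The rest of the velocity is kept. Thus $V$ jumps by $Ja_k$, where the *impulse* is
$$J=R-\langle a_k,V_{t-}\rangle\ \ge\ R.$$
Denote the time, wall, impulse and Rayleigh variable of the $l$-th collision by $t_l,k_l,J_l,R_l$. For $y=0$, the trajectory solves
$$\ddot X+X=\sum_l J_l\,a_{k_l}\,\delta_{t_l}.\tag{2}$$

**Lemma 1.** *Suppose $(X_0,V_0)$ has a density on $K\times\mathbb R^n$. Almost surely there are finitely many collisions in bounded time, each with a single wall and at non-zero normal speed. A fixed time is almost surely not a collision time. The law $\bar\mu$ is stationary.*

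The proof is given in Appendix B. From now on, let $X_0\sim\nu$ with $H=\mathrm{KL}(\nu\|\mu)<\infty$, and let $V_0\sim N(0,I)$ be independent of $X_0$. Lemma 1 and data processing give
$$\mathrm{KL}\big((X_t,V_t)\,\|\,\bar\mu\big)\le H\qquad\text{for all }t\ge0.\tag{3}$$

**Lemma 2.** *For all $t\ge0$, $\ \mathrm E\big(|X_t-c|^2+|V_t|^2\big)\le 6n+2g+4H$.*

*Proof.* For $x\in K$,
$$|x-c|^2=2\langle x-c,x\rangle+|c|^2-|x|^2\le 2\langle x-c,x\rangle+g.\tag{4}$$
The vector field $(x-c)e^{-|x|^2/2}$ points outwards on the boundary of $K$, so its divergence has non-negative integral over $K$. This says that $\mathrm E_\mu\langle X-c,X\rangle\le n$. By (4),
$$\mathrm E_{\bar\mu}\big(|X-c|^2+|V|^2\big)\le 3n+g.$$
Now couple $(X_t,V_t)$ with $\bar\mu$ using (F1) and (3), and apply $|p+q|^2\le2|p|^2+2|q|^2$. ∎

The next theorem counts each collision with a weight equal to the distance of its wall from $c$. In Section 6 we choose $c$ so that this distance pays for the work done at the collision.

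**Theorem 3.** *For every $T<\infty$, the total impulse $\sum_{t_l\le T}J_l$ has finite expectation. For $T\le\pi/2$,*
$$\mathrm E\sum_{t_l\le T}s_{k_l}\le 10B+7H.$$

*Proof.* Between collisions, $\langle X_t-c,V_t\rangle$ has derivative $|V_t|^2-\langle X_t-c,X_t\rangle$. At a collision with wall $k$ it jumps by $J(b_k-\langle a_k,c\rangle)=-Js_k$. This gives the virial identity
$$\sum_{t_l\le T}J_ls_{k_l}=\int_0^T\!\big(|V_t|^2-\langle X_t-c,X_t\rangle\big)\,dt+\langle X_0-c,V_0\rangle-\langle X_T-c,V_T\rangle .$$
By (4), $-\langle X_t-c,X_t\rangle\le g/2$. The term at time $0$ has mean zero, and the term at time $T$ is at most $\frac12(|X_T-c|^2+|V_T|^2)$. Lemma 2 therefore yields
$$\mathrm E\sum_{t_l\le T}J_ls_{k_l}\le\big(T+\tfrac12\big)(6B+4H).$$
The first claim follows because $s_k\ge r>0$.

For the second, recall that $J_l\ge R_l$ and that $R_l$ is independent of $(t_l,k_l)$. The left side of the last display is thus at least $\sqrt{\pi/2}\;\mathrm E\sum_{t_l\le T}s_{k_l}$. Finally, $(\pi/2+1/2)/\sqrt{\pi/2}<5/3$. ∎

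## 5 The thermal-wall sampler

One *round* from a position $X_0$ consists of three steps.

1. Draw $V_0\sim N(0,I)$ and, independently, a duration $T$ with density $\cos t$ on $[0,\pi/2]$.
2. Run the dynamics of Section 4 until time $T$.
3. Keep $X_T$ and discard the velocity.

The *thermal-wall sampler* draws its first position uniformly from the cube $c+[-r/\sqrt n,\,r/\sqrt n]^n$, which lies in $K$. It then performs $\lceil 9\ell\rceil$ rounds.

**Theorem 4.** *One round maps any law $\nu$ with $H=\mathrm{KL}(\nu\|\mu)<\infty$ to a law $\nu'$ with $\mathrm{KL}(\nu'\|\mu)\le\frac23H$.*

*Proof.* Let $Y$ have the law $\mu$ conditioned on a large ball. For a random vector $U$, let $M(U)$ be the supremum of $\mathrm E\langle U,Y\rangle$ over all couplings. We bound the second difference in time of $M(X_t)$ from below, and compare it with that of $\frac12\mathrm E|X_t|^2$.

Firstly, we extend and smooth the process. Take a second run $(X',V')$ from $(X_0,-V_0)$, and set $(X_{-t},V_{-t})=(X'_t,-V'_t)$ for $t>0$. Then (2) holds on the whole real line, with collisions at both positive and negative times. Inequality (3) and Lemma 2 hold for all real $t$, and $X_{-t}$ has the law of $X_t$. For $0<\delta\le1$ and independent standard Gaussian vectors $\xi,\xi'$, put
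$$X^\delta_t=X_t+\delta(\xi\cos t+\xi'\sin t),\qquad V^\delta_t=V_t+\delta(\xi'\cos t-\xi\sin t).$$
The path $X^\delta$ solves (2) with the same right side as $X$. At each time, $(X^\delta_t,V^\delta_t)$ is $(X_t,V_t)$ plus independent $N(0,\delta^2I)$ noise. Hence Proposition 10 in Appendix A applies to it. It shows that
$$S_t(u)=M(X^\delta_t+uV^\delta_t)+M(X^\delta_t-uV^\delta_t)-2M(X^\delta_t)$$
is non-negative, and that
$$\liminf_{u\downarrow0}\frac{S_t(u)}{u^2}\ge h(Y)+2h(X_t^\delta,V_t^\delta)-3h(X_t^\delta)-n\log 2\pi .$$
Independent noise does not decrease entropy. Together with (3), this gives
$$2h(X_t^\delta,V_t^\delta)\ge2h(X_t,V_t)\ge \mathrm E|X_t|^2+\mathrm E|V_t|^2+2\log Z+n\log2\pi-2H.$$
The lower limit is therefore at least
$$\Theta_\delta(t)=h(Y)+\mathrm E|X_t|^2+\mathrm E|V_t|^2+2\log Z-2H-3h(X_t^\delta).$$

Secondly, we account for the collisions. For $0<u<\pi/2$, let $\kappa_u(t)=\sin(u-|t|)$ if $|t|\le u$ and $\kappa_u(t)=0$ otherwise. Solving (2) forwards and backwards from a fixed time $t$ gives, almost surely,
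$$X^\delta_{t\pm u}=X_t^\delta\cos u\pm V_t^\delta\sin u+\sum_{l:\ \pm(t_l-t)>0}J_l\,\kappa_u(t_l-t)\,a_{k_l}.$$
For each sign, couple $Y$ optimally with $X_t^\delta\cos u\pm V_t^\delta\sin u$. Since $Y\in K$, we have $\langle a_k,Y\rangle\ge b_k$ for all $k$. The coefficients $J_l\kappa_u$ are non-negative and $M$ is positively homogeneous. With $M_t=M(X_t^\delta)$, it follows that
$$M_{t+u}+M_{t-u}-2M_t\cos u\ \ge\ S_t(\tan u)\cos u+\mathrm E\sum_lJ_l\,b_{k_l}\,\kappa_u(t_l-t).\tag{5}$$

Thirdly, we integrate over time. Let $w(t)=\cos t$ for $|t|\le\pi/2$ and $w(t)=0$ otherwise. Then $\int w=2$, $\ \ddot w+w=\delta_{-\pi/2}+\delta_{\pi/2}$, and
$$w(t+u)+w(t-u)-2w(t)\cos u=\kappa_u(t+\pi/2)+\kappa_u(t-\pi/2).$$
Multiply (5) by $w(t)/u^2$, integrate, and let $u\downarrow0$. Note that $\int\kappa_u=2(1-\cos u)\sim u^2$. The three terms behave as follows.

* On the left, move the difference onto $w$. The limit is $M_{\pi/2}+M_{-\pi/2}$. Here $t\mapsto M_t$ is Lipschitz, because $Y$ and $\mathrm E|V_t^\delta|$ are bounded.
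* The term with $S_t$ is non-negative, so Fatou's lemma applies.
* The collision term tends to $\Gamma=\mathrm E\sum_lJ_lb_{k_l}w(t_l)$, by dominated convergence and Theorem 3.

We obtain
$$M_{\pi/2}+M_{-\pi/2}\ge\int w\,\Theta_\delta\,dt+\Gamma .$$

Now let $\delta\downarrow0$. We have $h(X_t^\delta)\ge h(X_t)$. Lower semicontinuity of $\mathrm{KL}(\cdot\,\|N(0,I))$ and convergence of second moments give $\limsup_{\delta\downarrow0} h(X_t^\delta)\le h(X_t)$. These entropies are bounded uniformly in $t$ and $\delta$, from above by Lemma 2 and from below by (1) and (3). So we may pass to the limit in the integral. Using $M(U)\le\frac12\mathrm E|U|^2+\frac12\mathrm E|Y|^2$ on the left, we find
$$\tfrac12\mathrm E|X_{\pi/2}|^2+\tfrac12\mathrm E|X_{-\pi/2}|^2+\mathrm E|Y|^2\ \ge\ \int w\,\Theta_0\,dt+\Gamma.\tag{6}$$

Finally, consider $Q_t=\frac12|X_t|^2$. At a collision $\langle a_{k_l},X_{t_l}\rangle=b_{k_l}$, so (2) implies
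$$\ddot Q+Q=|V|^2-\tfrac12|X|^2+\sum_lJ_lb_{k_l}\delta_{t_l}.$$
Integrating against $w$ and taking expectations gives
$$\mathrm E Q_{\pi/2}+\mathrm E Q_{-\pi/2}=\int w\,\big(\mathrm E|V_t|^2-\tfrac12\mathrm E|X_t|^2\big)\,dt+\Gamma .$$
When this is inserted into (6), the collision term $\Gamma$ and the velocity terms cancel. By (1), what remains is
$$\int w(t)\,\Big(3\,\mathrm{KL}(X_t\|\mu)-2H-\mathrm{KL}(Y\|\mu)\Big)\,dt\le0 .$$
As the ball grows, $\mathrm{KL}(Y\|\mu)\to0$. Symmetry in $t$ and convexity of relative entropy now give
$$\mathrm{KL}(\nu'\|\mu)\le\int_0^{\pi/2}\mathrm{KL}(X_t\|\mu)\cos t\,dt\le\tfrac23H.\qquad∎$$

**Theorem 5.** *The output of the thermal-wall sampler is within total variation distance $\varepsilon$ of $\mu$. Summed over all rounds,*
$$\mathrm E\sum_l s_{k_l}=O(B\ell).$$
*In particular, the expected number of collisions is $O(B\ell/r)$.*

*Proof.* Let $x^\star$ be the point of $K$ closest to $y=0$. By convexity, $|x|^2\ge|x^\star|^2+|x-x^\star|^2$ on $K$. Hence $\log Z\le\frac n2\log2\pi-\frac12|x^\star|^2$. By (1), the relative entropy $H_0$ of the starting law satisfies
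$$H_0\le\frac{|c|^2}{2}+\frac{r^2}6+n\log\frac{\sqrt n}{2r}+\log Z\le\frac g2+n\log\frac{2\sqrt n}{r}\le B\ell .$$
After $j$ rounds it is at most $(2/3)^jB\ell$, by Theorem 4. For $j\ge9\ell$ this is at most $B\ell e^{-3\ell}\le Be^{-2\ell}\le\varepsilon^2$, and Pinsker's inequality proves the first claim.

The duration of a round is independent of its trajectory, so Theorem 3 applies in each round. The total is at most $10B\lceil9\ell\rceil+21B\ell$. ∎

## 6 Efficient algorithms for order constraints

We store the trajectory as $X_t=y+p\cos t+q\sin t$. A collision with wall $k$ at time $t$ adds $-Ja_k\sin t$ to $p$ and $Ja_k\cos t$ to $q$. Given $\langle a_k,p\rangle$ and $\langle a_k,q\rangle$, the next time at which this curve crosses wall $k$ can be computed in constant time.

### Isotonic regression and exact comparisons

Let $G$ be a DAG with $n$ vertices and $m\ge1$ edges, and let $\deg(i)$ be the number of edges incident to $i$. Define
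$$D=\max_{\text{directed paths }P}\ \sum_{i\in P}\deg(i).$$
The graph is a *Hasse diagram* if no edge is implied by a longer path. Any DAG can be reduced to its Hasse diagram without changing $K_G$. This preprocessing does not depend on $y$, and its cost is not included below.

**Theorem 6.** *Given $G$, $y\in\mathbb R^n$ and $x^\circ\in K_G$, let $\rho=|x^\circ-y|$. One can sample from $N(y,I)$ conditioned on $K_G$, with total variation error at most $\varepsilon$, in*
$$O\Big(D\,(n+\sqrt n\,\rho)\,\log n\,\log\frac{n+\rho}{\varepsilon}\Big)$$
*expected operations. If $G$ is a Hasse diagram, then $D\le2n$.*

*Proof.* The wall of an edge $i\to j$ has normal $(e_j-e_i)/\sqrt2$. A collision with it changes only coordinates $i$ and $j$ of $p$ and $q$. We keep the next crossing time of every edge in a priority queue, so the collision costs $O((\deg(i)+\deg(j))\log n)$.

Give the edge $i\to j$ the length $\deg(i)+\deg(j)$, and let $z_j$ be the greatest length of a directed path ending at $j$. The vector $z$ is computed in time $O(n+m)$. It satisfies $0\le z_j\le2D$, and $z_j-z_i\ge\deg(i)+\deg(j)$ on every edge. Choose
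$$c=x^\circ+\alpha z,\qquad \alpha=\frac{\sqrt n+\rho}{2D\sqrt n}.$$
Then $|c-y|\le\sqrt n+2\rho$, so $B\le5(\sqrt n+\rho)^2$. The distance from $c$ to the wall of $i\to j$ is at least $\alpha(\deg(i)+\deg(j))/\sqrt2$. In particular $r\ge1/(2D)$. Since $D\le n^2$, we have $\ell=O(\log((n+\rho)/\varepsilon))$.

A collision with wall $k$ thus costs $O(s_k\alpha^{-1}\log n)$. By Theorem 5, the expected cost of all collisions is $O(B\ell\alpha^{-1}\log n)$, which is the stated bound. Setting up a round costs $O(n+m)$, and this is absorbed because $m\le nD$.

For the last claim, fix a directed path $P$ and a vertex $v$. If $v$ had two parents on $P$, the edge from the earlier one would be implied by a longer path. The same holds for two children. So $v$ has at most two neighbours on $P$, and summing over $v$ gives $D\le2n$. ∎

A suitable point $x^\circ$ can be found without solving the least-squares problem.

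**Corollary 7.** *Suppose that $\theta\in K_G$ and $y-\theta\sim N(0,I)$, as in isotonic regression and in Thurstone's model. With probability at least $1-2/n$ over the data, the posterior can be sampled with error $\varepsilon$ in*
$$O\big(Dn\,(\log n)^{3/2}\log(n/\varepsilon)\big)$$
*expected operations.*

*Proof.* Let $x^\circ_j$ be the maximum of $y_i$ over $j$ and its ancestors $i$. This vector lies in $K_G$ and is computed in time $O(n+m)$. Since $\theta_i\le\theta_j$ for every such $i$,
$$0\le x_j^\circ-y_j\le2\max_i|y_i-\theta_i|.$$
The maximum on the right exceeds $2\sqrt{\log n}$ with probability at most $2/n$. Otherwise $\rho\le4\sqrt{n\log n}$, and Theorem 6 applies. ∎

The bound does not depend on the size of the signal. It is near-linear if the degrees and path lengths of $G$ are bounded. On the $d$-dimensional grid, $D\le2d^2n^{1/d}$.

The exponent $2$ cannot be improved when $G$ is accessed through its adjacency matrix, even for $y=0$ and $\varepsilon=1/10$. To see this, suppose a sampler reads $L$ entries in expectation on the empty graph. Add one edge $i\to j$ chosen uniformly at random. The run changes with probability at most $L/(n(n-1))$, so its output satisfies $x_i<x_j$ with probability at most $1/2+L/(n(n-1))$. This must be at least $9/10$, and hence $L\ge 2n(n-1)/5$.

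### Correlated utilities and noisy comparisons

In Gaussian process preference learning (Chu and Ghahramani, 2005), the utilities have a prior $f\sim N(0,\Sigma)$ on $\mathbb R^n$. Observation $k\in\{1,\dots,N\}$ is the event
$$\langle d_k,f\rangle+\xi_k\ge0,$$
where the $\xi_k$ are independent standard Gaussians and $d_k=e_i-e_j$ if item $i$ was preferred to item $j$. We also allow $d_k=\pm e_i$, which is a label in probit classification.

**Theorem 8.** *Suppose that $\Sigma_{ii}\le\tau^2$ for all $i$, and that $\Sigma$ and a square matrix $\Phi$ with $\Sigma=\Phi\Phi^\top$ are given. For any $N$ observations, the posterior of $f$ can be sampled with total variation error at most $\varepsilon$ in*
$$O\Big((1+\tau)(n+N)^2\log\frac{(1+\tau)(n+N)}\varepsilon\Big)$$
*expected operations.*

*Proof.* Write $f=\Phi\zeta$ with $\zeta\sim N(0,I)$. The posterior of $(\zeta,\xi)$ is a standard Gaussian on $\mathbb R^{n+N}$, conditioned on the cone whose walls have normals proportional to $(\Phi^\top d_k,e_k)$. Let $c$ be the point with $\zeta=0$ and $\xi_k=1$ for all $k$. Then $B=n+2N$. Since $|\Phi^\top d_k|\le2\tau$, we have $r\ge1/(1+2\tau)$. Theorem 5 bounds the expected number of collisions by $O((1+\tau)(n+N)\ell)$.

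We store the trajectory in the coordinates $(f,\xi)$. A collision with wall $k$ changes the coefficients of $\xi_k$, and adds multiples of $\Sigma d_k$ to those of $f$. This takes $O(n)$ operations, as $d_k$ has at most two non-zero entries. For the same reason, all crossing times can be recomputed in $O(N)$ operations. The starting point and each round need one multiplication by $\Phi$, at cost $O(n^2)$. ∎

For $N=O(n)$ and bounded $\tau$, a posterior sample therefore costs only a logarithmic factor more than the matrix-vector product that gives a prior sample. The bound is independent of the condition number of $\Sigma$. For comparison, Ascolani and Zanella (2025) bound the mixing time of the data augmentation sampler of Albert and Chib (1993) in terms of the largest eigenvalue of the prior covariance of $(\langle d_k,f\rangle)_k$. This eigenvalue can be of order $n$, in which case their guarantee is cubic.

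## 7 Estimating the marginal likelihood

In both ranking models, the marginal likelihood is the probability $P$ that the unconstrained Gaussian falls in $K$. In isotonic regression, $P$ is the normalising constant of the posterior. As independent samples are available from a cold start, $P$ can be estimated by path sampling (Gelman and Meng, 1998) along Gaussians of decreasing variance, as in Cousins and Vempala (2018).

**Theorem 9.** *With probability at least $3/4$, $\log P$ can be estimated to additive error $\varepsilon$ from $O(B\ell^2/\varepsilon^2)$ runs of the sampler. Every run uses the normals $a_k$, takes $O(\ell)$ rounds, and satisfies $\mathrm E\sum_ls_{k_l}=O(B\ell)$.*

The proof is given in Appendix B. The total cost is $\tilde O(Dn^2/\varepsilon^2)$ in the setting of Corollary 7, and $\tilde O((1+\tau)(n+N)^3/\varepsilon^2)$ in that of Theorem 8.

## 8 Conclusions

Redrawing the normal speed at each wall gives a Hamiltonian sampler whose mixing and cost can both be bounded from a cold start. Under the standard Gaussian models, order-restricted posteriors can thus be sampled in near-quadratic time on every partial order.

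Three questions remain. Our bound grows linearly with the residual $\rho$, and we do not know whether near-quadratic time is possible for data that grossly violate the order. The collision bound relies on the random speeds and does not cover elastic reflections. Lastly, we count exact real operations and have not analysed rounding errors.

## Appendix A. Second differences of the maximal correlation

Let $Y$ be a bounded random vector with a density and finite entropy. As before, $M(U)$ is the supremum of $\mathrm E\langle U,Y\rangle$ over all couplings.

**Proposition 10.** *Suppose that $(X,V)\in\mathbb R^{2n}$ and its marginal $X$ have continuous positive densities, finite second moments and finite entropies. Then*
$$S(u)=M(X+uV)+M(X-uV)-2M(X)$$
*is non-negative, and*
$$\liminf_{u\downarrow0}\frac{S(u)}{u^2}\ \ge\ \Theta:=h(Y)+2h(X,V)-3h(X)-n\log2\pi .$$

*Proof.* For real $u$, let $\psi_u$ be the convex function from (F3) for $X+uV$ and $Y$, and let $\psi_u^*$ be its convex conjugate. The density of $X+uV$ is positive and $Y$ is bounded. Hence the $\psi_u$ are finite and uniformly Lipschitz, and we normalise them by $\psi_u(0)=0$. Equality in Young's inequality along the optimal coupling gives
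$$M(X+uV)=\mathrm E\psi_u(X+uV)+\mathrm E\psi_u^*(Y).$$

Fix an integer $j\ge2$. Given $X$, let $V_1,\dots,V_j$ be independent draws from the conditional law of $V$, with average $\bar V$. Couple $Y$ optimally with $X$. By Young's inequality,
$$2\langle X,Y\rangle=\sum_\pm\langle X\pm u\bar V,Y\rangle\le\sum_\pm\big(\psi_{\pm u}(X\pm u\bar V)+\psi^*_{\pm u}(Y)\big).$$
Taking expectations shows that $S(u)\ge F(u)+F(-u)$, where
$$F(u)=\mathrm E\Big[\frac1j\sum_{i=1}^j\psi_u(X+uV_i)-\psi_u(X+u\bar V)\Big].$$
The expression in brackets is non-negative by convexity, so $S(u)\ge0$. As $j$ is arbitrary, it remains to prove
$$\liminf_{u\to0}\frac{F(u)}{u^2}\ge\frac12\Big(1-\frac1j\Big)\Theta.\tag{7}$$

Take a sequence $u\to0$ that realises the lower limit. By the Arzelà–Ascoli theorem, $\psi_u$ converges locally uniformly to a convex function $\psi$ along a subsequence. By (F2), $\nabla\psi_u(X+uV)\to\nabla\psi(X)$ almost surely. Therefore $\nabla\psi(X)$ has the law of $Y$. Writing $A=\nabla^2\psi$, we get from (F3)
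$$\mathrm E\log\det A(X)=h(Y)-h(X).\tag{8}$$

The density $p_j(x,v)$ of $(X,V_1,\dots,V_j)$ is continuous and positive. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le p_j$. Replacing $p_j$ by $\chi$ can only decrease $F(u)$. After translating $x$ in each term, this gives
$$F(u)\ge\iint\psi_u(x)\Big[\frac1j\sum_i\chi(x-uv_i,v)-\chi(x-u\bar v,v)\Big]dx\,dv .$$
In the Taylor expansion of the bracket, the terms of order zero and one cancel. Divided by $u^2$, the bracket converges uniformly, with support in a fixed compact set, to $\frac12\operatorname{tr}(W(v)\nabla_x^2\chi)$, where
$$W(v)=\frac1j\sum_iv_iv_i^\top-\bar v\bar v^\top\succeq0 .$$
Applying (F2) for each fixed $v$, we obtain
$$\liminf_{u\to0}\frac{F(u)}{u^2}\ge\frac12\iint\psi\,\operatorname{tr}(W\nabla_x^2\chi)\,dx\,dv\ge\frac12\iint\chi\,\operatorname{tr}(WA)\,dx\,dv .$$
Let $\chi$ tend pointwise to $p_j$ and use Fatou's lemma. With $C(x)=\operatorname{Cov}(V\mid X=x)$, we have $\mathrm E[W\mid X]=(1-1/j)\,C(X)$. Thus the lower limit is at least $\frac12(1-1/j)\,\mathrm E\operatorname{tr}(A(X)C(X))$.

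The inequality $\lambda\ge1+\log\lambda$, applied to the eigenvalues of $A^{1/2}CA^{1/2}$, gives
$$\operatorname{tr}(AC)\ge n+\log\det A+\log\det C.$$
Gaussians maximise entropy for a given covariance, so
$$\log\det C(x)\ge2h(V\mid X=x)-n\log(2\pi e).$$
Take expectations, and use (8) and $h(V\mid X)=h(X,V)-h(X)$. This yields $\mathrm E\operatorname{tr}(AC)\ge\Theta$ and proves (7). ∎

## Appendix B. Remaining proofs

**Proof of Lemma 1.** Without walls, the flow $\varphi_t$ is a rotation of $\mathbb R^{2n}$. It preserves Lebesgue measure and the function
$$e(x,v)=Z^{-1}(2\pi)^{-n/2}\exp\big(-(|x|^2+|v|^2)/2\big),$$
which is the density of $\bar\mu$ on $K\times\mathbb R^n$.

Call a state $(x,v)$ with $x\in\partial K$ *regular* if $x$ lies on exactly one wall $k$ and $\langle a_k,v\rangle\ne0$. On the regular states, consider the measure with density $|\langle a_k,v\rangle|\,e(x,v)$ with respect to surface measure in $x$ and Lebesgue measure in $v$. Let $\omega^+$ and $\omega^-$ be its restrictions to $\langle a_k,v\rangle>0$ and $\langle a_k,v\rangle<0$. Both are finite. Under both, the normal speed is Rayleigh distributed and independent of the position and tangential velocity, and these last two have the same marginal measure. Hence the collision rule maps $\omega^-$ to $\omega^+$.

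Fix $T>0$. A *flight* is a maximal piece of an orbit of $\varphi$ during $(0,T)$ with position in the interior of $K$. Give each orbit the weight $e(o)\,do$, where $o$ is its state at time $0$, and let each flight inherit the weight of its orbit. For $x$ on wall $k$, the map $(t,x,v)\mapsto\varphi_{-t}(x,v)$ has Jacobian $|\langle a_k,v\rangle|$. By the area formula, the orbits that meet a non-regular boundary state form a null set. So do those whose position is on a wall at time $0$ or $T$.

Each regular state begins or ends exactly one flight. The area formula therefore also shows that the beginnings and the ends of flights are distributed according to
$$\lambda^{\rm in}=\delta_0\otimes\bar\mu+dt\otimes\omega^+\qquad\text{and}\qquad\lambda^{\rm out}=\delta_T\otimes\bar\mu+dt\otimes\omega^- .$$
In other words, following a flight to its end maps $\lambda^{\rm in}$ to $\lambda^{\rm out}$.

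Now start the process from $\bar\mu$. Let $\lambda_0=\delta_0\otimes\bar\mu$. For $l\ge1$, let $\lambda_l$ be the law of the time and state just after collision $l$, restricted to the event that the first $l$ collisions are regular and occur before $T$. Suppose $\sum_{l\le L}\lambda_l\le\lambda^{\rm in}$. Applying one flight and one collision gives
$$\sum_{l=1}^{L+1}\lambda_l\le dt\otimes\omega^+ .$$
By induction, $\sum_{l\ge0}\lambda_l\le\lambda^{\rm in}$.

It follows that the expected number of collisions is finite, that a fixed time is almost surely not a collision time, and that almost surely no flight ends in a non-regular state. The process is therefore defined up to time $T$. Applying the flight map once more shows that its law at time $T$ is at most $\bar\mu$. Both are probability measures, so they are equal. The almost sure statements carry over to every starting law that is absolutely continuous with respect to $\bar\mu$. ∎

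**Proof of Theorem 9.** Put $E(x)=\frac12|x-c|^2$. For $\beta\ge0$, let $\mu_\beta$ have density $\exp(-|x|^2/2-\beta E(x))/Z_\beta$ on $K$. Then $P=(2\pi)^{-n/2}Z_0$.

After scaling space by $\sqrt{1+\beta}$, the law $\mu_\beta$ is a truncated Gaussian with identity covariance. The normals are unchanged and the distances $s_k$ do not decrease. The distance from $c$ to the mean becomes $|c|/\sqrt{1+\beta}$. The quantity $g$ does not increase, since $E\ge0$ and $E(c)=0$. Thus Theorem 5 applies to every $\mu_\beta$ with the original $B$, $\ell$ and $s_k$.

Let $\phi(\beta)=\mathrm E_{\mu_\beta}E$. Then $(\log Z_\beta)'=-\phi(\beta)$ and $\phi'(\beta)=-\operatorname{Var}_{\mu_\beta}E$. The stationary bound $\mathrm E_\mu|X-c|^2\le2n+g$ from the proof of Lemma 2 gives, after scaling, $(1+\beta)\phi(\beta)\le B$.

For $0<\eta\le1/B$, set
$$\beta_i=(1+\eta)^i-1,\qquad \Delta_i=\beta_{i+1}-\beta_i=\eta(1+\beta_i),\qquad \phi_i=\phi(\beta_i).$$
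Then $\Delta_i\phi_i\le\eta B\le1$. Let $L$ be the first index with $1+\beta_L\ge4(n+|c|^2)/(r^2\varepsilon)$, so that $\eta L=O(\ell)$.

At $\beta_L$, the Gaussian without truncation has mean squared distance at most $r^2\varepsilon/4$ from $c$. By Markov's inequality, it lies in $K$ with probability at least $1-\varepsilon/4$. Hence $\log Z_{\beta_L}$ is within $\varepsilon/2$ of the logarithm of an explicit Gaussian integral over $\mathbb R^n$.

Independently for $0\le i<L$, draw $\beta$ uniformly from $[\beta_i,\beta_{i+1}]$ and then draw $U_i\sim\mu_\beta$. The sum $\hat S=\sum_i\Delta_iE(U_i)$ has mean $\log Z_0-\log Z_{\beta_L}$. By the law of total variance,
$$\operatorname{Var}\big(\Delta_iE(U_i)\big)\le\Delta_i(\phi_i-\phi_{i+1})+\Delta_i^2(\phi_i-\phi_{i+1})^2\le2\Delta_i(\phi_i-\phi_{i+1}).$$
Since $\Delta_{i+1}=(1+\eta)\Delta_i$, we have $\Delta_i\phi_{i+1}\ge\Delta_{i+1}\phi_{i+1}-\eta^2B$. The sum over $i$ therefore telescopes, and
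$$\operatorname{Var}\hat S\le2\eta B(1+\eta L)=O(\eta B\ell).$$
Take $\eta$ to be a small constant multiple of $\varepsilon^2/(B\ell)$. By Chebyshev's inequality, $\hat S$ is within $\varepsilon/2$ of its mean with probability at least $7/8$, and $L=O(B\ell^2/\varepsilon^2)$.

Finally, replace each exact draw by a run of the sampler with error $1/(8L)$. This adds at most $1/8$ to the failure probability. Since $\log L=O(\ell)$, it changes the logarithmic factor in Theorem 5 only by a constant. ∎
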